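# The Roots of the Cut Polynomial for the Partial Busy Period of a Multi-Server Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of the partial busy period of the M/M/$N$ queue has been expressed through Marcum Q-functions indexed by the roots of a polynomial of degree $2N-3$, the cut polynomial. These roots are studied here. For every $N\ge2$, the Galois group of the cut polynomial over the rational functions of the traffic intensity $r$ is shown to be the full symmetric group. With four or more servers, therefore, no root can be obtained from $r$ by radicals or quadratures, and neither can the decay rate of the busy period below the critical intensity. For each $N$ and all but finitely many $r\in(0,1)$, any finite linear representation of the density by exponentials, Bessel functions and Marcum functions is shown to need $2N-3$ Marcum functions. For fixed $0<r<1$ and $N\to\infty$, all but $o(N)$ of the roots are located explicitly, with error $o(1)$ in units of the service rate. A limiting fraction $(1-\sqrt r)^2$ are real and pair up at the negative integers. The remaining fraction follow two curves at a distance of order $\ln N$ from the cut.

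*MSC:* Primary 60K25; secondary 90B22, 12F10, 33C45.

## 1. Introduction

The partial busy period (BP) of a queue starts when a customer enters an empty system and ends when the system is next empty. For the M/M/$N$ queue, its distribution is classical when $N\le2$. Zuk and Kirszenblat [18] obtained it for arbitrary $N$, and showed that it is governed by a single polynomial of degree $2N-3$, which they named the cut polynomial. Each root contributes one Marcum Q-function to their formula, and some roots also contribute an exponential.

The roots themselves are left to numerical computation in [18]. We ask what they are: whether they can be written down, whether a better formula could avoid them, and where they lie.

We prove that the Galois group of the cut polynomial over $\mathbb C(r)$, where $r$ is the traffic intensity, is $S_{2N-3}$ for every $N\ge2$. Thus the roots have formulas in radicals exactly when $N\le3$. We also prove that, apart from finitely many $r$ for each $N$, every root must appear in any formula of the type found in [18]. On the other hand, for fixed $0<r<1$ and large $N$, we give an elementary asymptotic formula for all but $o(N)$ of the roots. We know of no earlier treatment of these questions.

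Karlin and McGregor [8] developed the spectral theory of the M/M/$N$ queue and worked out the two-server BP. Arora [1] expressed the latter as a Bessel series. Artalejo and Lopez-Herrero [2] gave the linear system from which we start, and Knessl and van Leeuwaarden [10] gave contour integrals for related transforms. Van Doorn [17] and Gamarnik and Goldberg [7] studied the rate of convergence to equilibrium, which involves one real root of a similar polynomial.

The real zeros of the closely related Charlier polynomials have been analysed by Krasovsky [11] and Dominici [6], among others. In the language of scattering theory, the roots of the cut polynomial are bound states, antibound states and resonances. The pairing and the logarithmic curves found below have counterparts for Schrödinger operators, due respectively to Bindel and Zworski [3] and to Regge (see [19]). Shapiro [16] has proved irreducibility for generic tridiagonal pencils, but a generic result does not decide a specific family such as ours.

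## 2. Motivation

Explicit work on the BP stopped at two servers for more than sixty years. One would like to know whether the obstacle lay in the methods or in the distribution. The results below show that, from four servers onwards, it lies in the distribution.

There are also practical reasons to study the roots. The Marcum formula of [18] assumes that they are distinct, and we shall see that this fails at no fewer than $N-2$ intensities in the ergodic region. Asymptotic locations also supply starting values for a root finder.

Section 3 reduces the real roots to a tridiagonal eigenvalue problem. Section 4 combines this with reduction modulo a prime to determine the Galois group. Section 5 locates the roots for large $N$, and Section 6 shows that they cannot be avoided. Section 7 concludes. Three facts about a polynomial over a finite field are proved in the Appendix.

## 3. Spectral Formulation

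### 3.1. The Cut Polynomial

Let $N\ge2$. We take the service rate to be one, so that the arrival rate is $\rho=Nr$, and write
$$d=2N-3,\qquad x_\pm=(1\pm\sqrt r)^2 .$$
Statements about the BP refer to $0<r<1$, but the polynomials below are defined for any $\rho$.

Define $X_n\in\mathbb Z[s,\rho]$ by
$$X_{n+1}=(s+\rho+n)X_n-n\rho X_{n-1},\qquad X_0=0,\quad X_1=1. \tag{1}$$
Up to sign conventions these are associated Charlier polynomials, and $X_n$ is monic of degree $n-1$ in $s$. Let $\tilde X_n$ solve the same recurrence with $\tilde X_1=0$ and $\tilde X_2=1$. By induction,
$$X_{N-1}\tilde X_N-X_N\tilde X_{N-1}=(N-1)!\,\rho^{N-2}. \tag{2}$$

We introduce a variable $u$ through
$$s=u+N\rho/u-\rho-N. \tag{3}$$
Each $s$ corresponds to two values, $u$ and $u^*=N\rho/u$, and $(u^*-u)^2$ equals $\Delta(s)=(s+\rho+N)^2-4N\rho$. The cut $-Nx_+\le s\le-Nx_-$ is the image of the circle $|u|^2=N\rho$.

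Let $\phi_n(s)$ be the Laplace transform of the time taken to empty from state $n$, so that $\phi_1$ is the transform of the BP density. According to [2, 18],
$$n\phi_{n-1}-(s+\rho+n)\phi_n+\rho\phi_{n+1}=0\qquad(1\le n<N),$$
with $\phi_0=1$ and $\rho\phi_N=u\phi_{N-1}$, where $|u|<|u^*|$. Hence $\rho^{n-1}\phi_n=\phi_1X_n-\tilde X_n$. Solving for $\phi_1$, rationalizing the denominator and using (2), we find
$$\phi_1(s)=\frac{\tilde X_N-u\tilde X_{N-1}}{X_N-uX_{N-1}}
=R(s)+\frac{(N-1)!\,\rho^{N-2}}{2C(s)}\sqrt{\Delta(s)}. \tag{4}$$
Here $R$ is rational, and
$$C(s)=-(X_N-uX_{N-1})(X_N-u^*X_{N-1})=X_{N+1}X_{N-1}-X_N^2 \tag{5}$$
is the cut polynomial. In the notation of [18] it equals $N^dC_N((s+\rho+1)/N)$.

It is often easier to work with
$$J(u)=u^{N-1}(uX_{N-1}-X_N)=u^{N-1}\left[(1-u^*)X_{N-1}+(N-1)\rho X_{N-2}\right].$$
The second form shows that $J\in\mathbb Z[\rho][u]$ is monic of degree $d$, with $J(0)=-(N\rho)^{N-1}$. Let $u_1,\dots,u_d$ be its roots and $s_1,\dots,s_d$ their images under (3). Since $J(u)J(u^*)=-(N\rho)^{N-1}C(s)$ and $(u-u_i)(u^*-u_i)=-u_i(s-s_i)$, we have
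$$C(s)=\prod_{i=1}^d(s-s_i),\qquad s_i-s_j=(u_i-u_j)\Bigl(1-\frac{N\rho}{u_iu_j}\Bigr). \tag{6}$$

The next observation is familiar for Jost functions [4]. Suppose that $u_iu_j=N\rho$ with $i\ne j$. Then the quadratic $(u-u_i)(u-u_j)=u(s-s_i)$ divides $J$. Modulo this quadratic, $u$ is invertible and $u^{1-N}J$ reduces to the linear polynomial $uX_{N-1}(s_i)-X_N(s_i)$, which must therefore vanish. Thus, over any field in which $N\rho\neq0$,
$$u_iu_j=N\rho,\ i\ne j\quad\Longrightarrow\quad s_i=s_j\ \text{ and }\ X_N(s_i)=X_{N-1}(s_i)=0. \tag{7}$$

In characteristic zero with $\rho\neq0$, the polynomials $X_N$ and $X_{N-1}$ have no common zero, since running (1) backwards would give $X_1=0$. In that case $u_iu_j\ne N\rho$ for $i\neq j$, and $u_i=X_N(s_i)/X_{N-1}(s_i)$. It follows that $C$ and $J$ have the same splitting field and the same root multiplicities. For real $\rho\neq0$, the root $s_i$ is real exactly when $u_i$ is real.

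### 3.2. Real Roots

Let $N\ge3$ and $\rho>0$. Put $b=u^2/\rho$, $\kappa=u/\rho-1$ and $X_n=u^n\xi_n$. The recurrence (1) and the condition $J(u)=0$ become
$$\frac{n(\xi_n-\xi_{n-1})-b(\xi_{n+1}-\xi_n)}{N-n}=\kappa\xi_n\quad(1\le n<N),\qquad \xi_0=0,\quad\xi_N=\xi_{N-1}.$$
We write this as $L(b)\xi=\kappa\xi$. For $b>0$, the matrix $-L(b)$ generates a finite birth-death process with absorption at $0$. The eigenvalues of $L(b)$ are therefore simple and positive, say $\kappa_1(b)<\dots<\kappa_{N-1}(b)$, and they are analytic in $b$. The real roots of $J$ are precisely the numbers $u=\sqrt{\rho b}$ for which
$$\rho=\rho_j(b)\equiv\frac{b}{(1+\kappa_j(b))^2}$$
for some $j$. These curves are strictly ordered, $\rho_1>\dots>\rho_{N-1}$, and all tend to zero as $b\to0$.

As $b\to\infty$, the matrix $L(b)/b$ tends to a triangular matrix with one zero and $N-2$ positive diagonal entries. Hence $\rho_j(b)\to0$ for $j\ge2$. Passing to the differences $\xi_n-\xi_{n-1}$ shows that $\det L(b)=\prod_n n/(N-n)=1$. Thus $\kappa_1\le1$ and $\rho_1(b)\to\infty$.

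For $j\ge2$, let $N\hat r_j$ be the maximum of $\rho_j$. These maxima decrease strictly with $j$. When $r<\hat r_j$, the first $j$ curves supply at least $2j-1$ distinct real roots. At a local extremum of $\rho_j$ two distinct roots merge, so there is a multiple root when $r=\hat r_j$.

Now let $r$ be slightly larger than $\hat r_{N-1}$. By the open mapping theorem, $\rho_{N-1}(b)=\rho$ has a complex solution near a maximizer, and this solution cannot be real. It yields a conjugate pair of non-real roots. The other curves still supply $2N-5$ distinct real roots, so all $d$ roots are accounted for.

These intensities lie in the ergodic region. Indeed, for $s\ge0$, induction on (1) gives $X_{n+1}-\rho X_n\ge n(X_n-\rho X_{n-1})>0$, so that $X_n>0$ for all $n\ge1$. The $j$th eigenvector of $L(b)$ changes sign when $j\ge2$, so the corresponding root has $s<0$. At $\rho=N$, however, (3) gives $s=(u-N)^2/u\ge0$. Hence $\rho_j$ never takes the value $N$, and $\hat r_j<1$.

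Finally, by (2) and (4), the poles of $\phi_1$ are the roots with $|u_i|^2<N\rho$. By induction on (1), $X_N/X_{N-1}$ maps the upper half $s$-plane into itself, and so has positive derivative at its regular real points. Inside the circle, by contrast, $\operatorname{Im}s$ and $\operatorname{Im}u$ have opposite signs, and $ds/du<0$ for real $u$. The solutions of $X_N/X_{N-1}=u$ inside the circle are therefore real and simple. Consequently $\rho_j$ has no local extremum for $b<N$ and is increasing there. We have proved the following.

**Result 1.** *Let $N\ge3$. The number of poles of $\phi_1$ is the number of $j$ for which $r<r_j\equiv(1+\kappa_j(N))^{-2}$. The cut polynomial has a multiple root at each of the intensities $1>\hat r_2>\dots>\hat r_{N-1}>0$. For $0<r<\hat r_{N-1}$, all its roots are real and simple. For $r$ slightly above $\hat r_{N-1}$, they are simple and exactly two are non-real.*

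For $N=3$ this gives $r_1=(3-\sqrt3)^{-2}\approx0.6220$, which is the critical intensity tabulated in [18]. The collision occurs where $(1-3r)^3=243r^2$, that is, at $\hat r_2\approx0.0502$.

## 4. Algebraic Structure

We now treat $\rho$ as an indeterminate and take $N\geq3$. Let $G\subseteq S_d$ be the Galois group of $J$ over $\mathbb Q(\rho)$. If $\rho$ is given a transcendental value slightly above $N\hat r_{N-1}$, then complex conjugation exchanges two roots and fixes the rest. Thus $G$ contains a transposition. A primitive permutation group containing a transposition is symmetric [5, Theorem 3.3A], so it remains to prove that $G$ is transitive and primitive.

### 4.1. Irreducibility

Put $v=\rho/u$ and $Y_n=X_{n+1}-uX_n$. Then (1) becomes
$$X_{n+1}=uX_n+Y_n,\qquad Y_n=nvY_{n-1}+(N-n)(v-1)X_n,\qquad Y_0=1 .$$
By induction, $X_n$ and $Y_n$ lie in $\mathbb Z[u,v]$, and $X_n$ is monic of degree $n-1$ in $u$. Moreover, $Y_{N-1}$ has degree $N-2$ in $u$ with leading coefficient $v-1$, and it equals $(N-1)!$ when $v=1$.

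In any factorization of $Y_{N-1}$ into two factors in $\mathbb C[u,v]$, one factor has a constant leading coefficient in $u$. That factor keeps its degree at $v=1$, where it divides a non-zero constant. It is therefore constant, and $Y_{N-1}$ is irreducible.

It stays irreducible in $\mathbb C[u^{\pm1},v]=\mathbb C[u^{\pm1},\rho]$. Since $J=-u^{N-1}Y_{N-1}$ and $J(0)\ne0$, Gauss's lemma shows that $J$ is irreducible over $\mathbb C(\rho)$. In particular, $G$ is transitive.

### 4.2. Reduction Modulo a Prime

For $N=3,4,5,11$ the degree $d$ is prime, so transitivity implies primitivity. For every other $N\geq3$ there is a prime $p\ge5$ with
$$2N/3<p<N. \tag{8}$$
When $N\le36$, one of $5,7,11,13,19,23,31$ serves. When $N\ge37$, this follows from Nagura's theorem [13] that there is a prime between $m$ and $6m/5$ for every $m\ge25$. The use of a prime comparable to the degree goes back to Schur [14].

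Modulo $p$, the polynomial $X_p$ has the following properties, which are proved in the Appendix.

* **(a)** It is irreducible over $\bar{\mathbb F}_p(\rho)$.
* **(b)** Its $p-1$ roots are distinct at $\rho=0$.
* **(c)** The polynomial $\rho^{-(p-1)/2}X_p(\eta\sqrt\rho-\rho)$ is monic in $\eta$, with coefficients in $\mathbb F_p[\rho^{-1/2}]$, and its roots are distinct at $\rho=\infty$.

Let $A$ be the integral closure of $\mathbb Z[\rho]$ in the splitting field of $J$. It contains every $u_i$ and $s_i$. Fix a prime ideal $\mathfrak P$ of $A$ above $p\mathbb Z[\rho]$, let $F$ be the fraction field of $A/\mathfrak P$, and denote reduction by a bar. We use the standard fact that $F/\mathbb F_p(\rho)$ is normal, and that each of its automorphisms is induced by an element of $G$ stabilizing $\mathfrak P$ [12, Chapter VII, Proposition 2.5].

The last term of (1) vanishes modulo $p$ when $n=p$. Hence $X_p$ divides $X_n$ modulo $p$ for all $n\ge p$, and by (5), $X_p^2$ divides $\bar C$. The quotient has degree $2(N-p)-1$, which is less than $p-1$ by (8). By (a), the quotient is coprime to $X_p$.

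Each root of $X_p$ therefore equals $\bar s_i$ for exactly two indices $i$, which we call *twins*. Let $\Omega$ be the set of all indices that have a twin. Then
$$|\Omega|=2p-2>2d/3. \tag{9}$$

Twins have two properties that we need. First, all twin pairs lie in one $G$-orbit, because the automorphisms of $F$ permute the roots of $X_p$ transitively. Second, if $i\ne j$ and $\bar u_i\bar u_j=N\rho$, then $i$ and $j$ are twins. To see this, apply (7) in $F$ and run (1) backwards through $n=N-1,\dots,p+1$. This gives $\bar s_i=\bar s_j$ and $X_p(\bar s_i)=0$.

### 4.3. Primitivity

Let $E$ be a $G$-invariant set of unordered pairs of indices that contains no twin pair. We claim that $E$ contains no triangle with vertices in $\Omega$.

Consider the product
$$\Pi=\prod_{\{i,j\}\in E}(u_iu_j-N\rho).$$
It lies in $A$ and is fixed by $G$, so it belongs to $\mathbb Z[\rho]$. Evaluation at a complex number $\rho\ne0$ extends to a homomorphism $A\to\mathbb C$, which sends the $u_i$ to the roots of $J$ at that value, with multiplicity. By Section 3.1, no factor of $\Pi$ vanishes there. Hence $\Pi=c\rho^e$ for some integers $c$ and $e\geq0$. Since $E$ contains no twin pair, no factor vanishes modulo $\mathfrak P$ either, and so $p\nmid c$.

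Take a pair $\{i,j\}\in E$ with $i,j\in\Omega$. Then $\bar s_i$ and $\bar s_j$ are different roots of $X_p$. Adjoin $\bar{\mathbb F}_p$ and $\sqrt\rho$ to $F$ to obtain a function field in one variable, and in it consider
$$U=1-\frac{N\rho}{\bar u_i\bar u_j}.$$
We check that $U$ vanishes at no place of this field.

1. At a place where $\rho\ne0,\infty$, all the factors of $\bar\Pi$ are finite and their product is non-zero. Thus $\bar u_i\bar u_j\ne N\rho$ there.
2. At a place where $\rho=0$, the functions $\bar u_i$ and $\bar u_j$ are finite. If $U$ vanished, then so would $\bar s_i-\bar s_j$, by (6). This contradicts (b).
3. At a place where $\rho=\infty$, the function $\eta_i=(\bar s_i+\rho)/\sqrt\rho$ is finite by (c). So is $\bar u_i/\sqrt\rho$, because it is a root of $q^2-(\eta_i+N/\sqrt\rho)q+N$. The same holds for $j$. If $U$ vanished, then so would $\eta_i-\eta_j$, by (6). This contradicts (c).

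A function without zeros is constant. Hence $\bar u_i\bar u_j/\rho$ is a non-zero constant.

If $i,j,k\in\Omega$ formed a triangle in $E$, the three constants would show that $\bar u_i^2/\rho$ is constant. By (3), $\bar s_i$ would then lie in $\bar{\mathbb F}_p(\sqrt\rho)$. This is impossible, since by (a) it has degree $p-1\ge4$ over $\bar{\mathbb F}_p(\rho)$. The claim is proved.

Suppose now that $G$ preserves a non-trivial partition of the indices into blocks. Since $d$ is odd, the size of the blocks and their number are both at most $d/3$. By (9), $\Omega$ contains three indices in one block, and also three indices in three different blocks.

The twin pairs lie in one orbit, so either they all lie within blocks or they all join different blocks. Let $E$ consist of all pairs of the other kind. Then $E$ is invariant, contains no twin pair, and contains a triangle in $\Omega$. This contradicts the claim. Hence $G$ is primitive, and $G=S_d$.

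The Galois group over $\mathbb C(\rho)$ is a normal subgroup of $G$, and it is transitive by Section 4.1. It is therefore $A_d$ or $S_d$. By Result 1, the discriminant changes sign at $\rho=N\hat r_{N-1}$, so it is not a square in $\mathbb C(\rho)$. This excludes $A_d$. The case $N=2$ is trivial, and we arrive at the following.

**Result 2.** *For every $N\ge2$, the cut polynomial has Galois group $S_{2N-3}$ over both $\mathbb Q(r)$ and $\mathbb C(r)$.*

A function built from rational functions by arithmetic operations, radicals, exponentials, logarithms and indefinite integration has a solvable monodromy group [9]. For $N\ge4$, therefore, no root of the cut polynomial is such a function of $r$ on any interval. This applies in particular to the exponential decay rate of the BP for $r<r_1$, which is given by the pole of $\phi_1$ nearest the origin.

By Hilbert's irreducibility theorem [15, Chapter 3], the Galois group over $\mathbb Q$ is also $S_{2N-3}$ for every rational $r$ outside a set of density zero, when rationals are counted by height.

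## 5. Asymptotic Location

Fix $0<r<1$. For $x_-<y<x_+$, consider the triangle with sides $1$, $\sqrt r$ and $\sqrt y$. Let $\theta(y)$ and $\omega(y)$ be the angles opposite the sides $1$ and $\sqrt y$, so that
$$\sqrt r-e^{i\omega}=\sqrt y\,e^{-i\theta}.$$
Define
$$\Theta(y)=\begin{cases}\pi y,&0\le y\le x_-,\\ y\theta+\omega-\sqrt r\sin\omega,&x_-<y<x_+.\end{cases}$$
This function increases continuously from $0$ to $\pi$, with $\Theta'=\theta$ on the second interval. For $1\le k<N$, define $y_k$ by $\Theta(y_k)=\pi k/N$.

Let $\mathcal Y$ be a compact subset of $(0,x_+)$ that contains neither $x_-$ nor $r$. We put
$$x=-s=Ny+\zeta,\qquad y\in\mathcal Y,\quad|\operatorname{Re}\zeta|\le\tfrac12,\quad\operatorname{Im}\zeta=O(\ln N).$$
All estimates below are uniform in this range as $N\to\infty$.

### 5.1. Contour Integral

By (1), the generating function $g(z)=\sum_nX_nz^n/n!$ satisfies $(1-z)g'=(s+\rho-\rho z)g+1$. Hence
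$$g(z)=e^{\rho z}(1-z)^x\int_0^ze^{-\rho\tau}(1-\tau)^{-x-1}\,d\tau ,$$
which is analytic off $[1,\infty)$. For $\pm\operatorname{Im}z>0$, we route the integral through $\pm i\infty$ to obtain $g=K_\pm e^{\rho z}(1-z)^x-g_\pm$, where
$$K_\pm=\int_0^{\pm i\infty}\frac{e^{-\rho\tau}\,d\tau}{(1-\tau)^{x+1}},\qquad
g_\pm(z)=(1-z)^x\int_z^{z\pm i\infty}\frac{e^{-\rho(\tau-z)}\,d\tau}{(1-\tau)^{x+1}}.$$

On the path of the second integral, $|1-\tau|^2\ge|1-z|^2+|\tau-z|^2$. This gives $|g_\pm|\le2e^{\pi|\operatorname{Im}x|}=N^{O(1)}$. The boundary values of $g_+$ and $g_-$ agree on $(1,\infty)$, as is seen by closing the vertical line to the right.

For $K_\pm$, integration by parts gives
$$K_\pm=\frac1{\rho-x}+\rho\int_0^{\pm i\infty}\frac{e^{-\rho\tau}(1-\tau)^{-x}}{(x-\rho+\rho\tau)^2}\,d\tau .$$
Here $|x-\rho+\rho\tau|$ is at least a constant multiple of $N$, because $r\notin\mathcal Y$. The modulus of the numerator has integral $O(N^{-1/2})$. The second term is thus $O(N^{-3/2})$, and $K_+/K_-\to1$.

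We apply Cauchy's formula on the circle $|z|=r^{-1/2}$, joined to the two banks of the segment $[1,r^{-1/2}]$. Let $\Gamma_\pm$ be the upper and lower halves of this contour. The terms $g_\pm$ cancel along the banks, leaving
$$\frac{2\pi i}{N!}(X_N-uX_{N-1})=K_+\mathcal I_++K_-\mathcal I_-+O\bigl(N^{O(1)}r^{N/2}\bigr), \tag{10}$$
where
$$\mathcal I_\pm=\int_{\Gamma_\pm}e^{\Psi(z)}\Bigl(1-\frac{z}{z_1}\Bigr)\frac{dz}z,\qquad\Psi=\rho z+x\ln(1-z)-N\ln z,\qquad z_1=\frac Nu .$$

With $z_2=u/\rho$, we have $\Psi'=-\rho(z-z_1)(z-z_2)/[z(1-z)]$. The amplitude in $\mathcal I_\pm$ thus vanishes at the saddle point $z_1$. We deal with this by means of the identity
$$e^\Psi\,\frac{1-z/z_1}{z}=\frac{d}{dz}\left[\frac{(1-z)e^\Psi}{\rho z_1(z-z_2)}\right]+\frac{(1-z_2)\,e^\Psi}{\rho z_1(z-z_2)^2}. \tag{11}$$

Write $e^\Psi=e^{Nh(z)}(1-z)^\zeta$, with $h=rz+y\ln(1-z)-\ln z$. The saddle points $z_\pm$ of $h$ are the roots of $rz^2-(1+r-y)z+1$, and $z_1,z_2$ lie within $O(N^{-1}\ln N)$ of them. Near a saddle point, the factor $(1-z)^\zeta$ varies by $\exp O(|z-z_\pm|\ln N)$, so Laplace's method treats it as a constant to leading order.

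On the banks, $\operatorname{Re}h$ has derivative $r(z-z_+)(z-z_-)/[z(z-1)]$. On the circle $z=r^{-1/2}e^{i\chi}$,
$$\operatorname{Re}h-\tfrac12\ln r=\sqrt r\cos\chi+\frac y2\ln\frac{1+r-2\sqrt r\cos\chi}{r}. \tag{12}$$

### 5.2. The Case $y>x_-$

Here $z_\pm=r^{-1/2}e^{\pm i\omega}$ and $1-z_\pm=\sqrt{y/r}\,e^{\mp i\theta}$. The function $\operatorname{Re}h$ increases outwards along the banks. The expression (12) is strictly concave in $\cos\chi$, and attains its maximum at $\chi=\pm\omega$. The maximum value is
$$\tfrac12\left[1+r-y+y\ln(y/r)\right]\ge\tfrac12 . \tag{13}$$
The two saddle points therefore dominate, and the error term in (10) is exponentially small relative to their contributions.

Direct calculation gives
$$\operatorname{Im}h(z_+)=-\Theta(y),\qquad z_+^2h''(z_+)=2\sqrt{r/y}\,\sin\omega\;e^{i(\omega+\theta-\pi/2)}.$$
The last quantity has positive real part, since $0<\omega+\theta<\pi$.

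Choose the branch of $u$ for which $z_1$ is near $z_+$. We apply Laplace's method directly to $\mathcal I_-$. For $\mathcal I_+$, we first use (11) on a fixed arc about $z_+$, whose end terms are exponentially smaller. This yields
$$\mathcal I_-\sim\frac{z_+-z_-}{z_+z_-}\,\mathcal G_-,\qquad
\mathcal I_+\sim\frac{1-z_-}{\rho z_+(z_+-z_-)^2}\,\mathcal G_+,$$
where
$$\mathcal G_\pm=iz_\pm(1-z_\pm)^\zeta e^{Nh(z_\pm)}\sqrt{\frac{2\pi}{Nz_\pm^2h''(z_\pm)}} .$$
Since $\mathcal G_+/\mathcal G_-=ie^{i(\omega-\theta)}e^{-2i(N\Theta+\theta\zeta)}$, it follows that
$$\frac{\mathcal I_+}{\mathcal I_-}\sim-\frac{e^{-2i(N\Theta+\theta\zeta)}}{\Lambda},\qquad\Lambda=8N\sqrt{r/y}\,\sin^3\omega .$$

Now take $y=y_k$ and $\zeta=i\ln\Lambda/(2\theta)+\varepsilon$, with $|\varepsilon|\le\frac12$. After division by $K_-\mathcal I_-$, the right side of (10) becomes
$$1-e^{-2i\theta\varepsilon}+o(1).$$
By Rouché's theorem, this has exactly one zero in the disc, and that zero is $o(1)$. It gives a simple non-real root of $C$, and its conjugate gives another.

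### 5.3. The Case $y<x_-$

Now the saddle points are real, with $1<z_-<r^{-1/2}<z_+$. The expression (12) is largest at $\chi=0$. Its value there is linear in $y$, positive at $y=0$, and positive at $y=x_-$ by (13), so it is positive throughout. Along the banks, $\operatorname{Re}h$ has a strictly larger maximum at $z_-$. The banks therefore dominate both the circle and the error term in (10) by an exponential factor.

Take $y=y_k=k/N$ and $|\zeta|\le\frac12$. The banks contribute
$$\left(K_+e^{-i\pi x}-K_-e^{i\pi x}\right)B,\qquad
B=\int_1^{r^{-1/2}}e^{\rho z}(z-1)^x\Bigl(1-\frac z{z_1}\Bigr)\frac{dz}{z^{N+1}} .$$

Both branches of $u$ are relevant. If $z_1$ is near $z_+$, Laplace's method shows that $|B|$ has exact order $N^{-1/2}e^{N\operatorname{Re}h(z_-)}$. If $z_1$ is near $z_-$, we first apply (11), and the exact order is $N^{-3/2}e^{N\operatorname{Re}h(z_-)}$. In either case, (10) is a non-vanishing multiple of $\sin\pi\zeta+o(1)$.

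Each branch thus has exactly one zero in the disc. That zero is $o(1)$, and it is real by conjugation symmetry. The two resulting roots of $J$ are simple and distinct, so by Section 3.1 they give two simple roots of $C$. Only the first branch has $u^2<N\rho$, so exactly one of the two is a pole of $\phi_1$.

### 5.4. Counting the Roots

Since $\Theta'\le\pi$, we have $N(y_{k+1}-y_k)\ge1$, so different values of $k$ give different roots. For any $\delta>0$, the set $\mathcal Y$ can be chosen to contain at least $(1-\delta)N$ of the $y_k$ for all large $N$. There are only $2N-3$ roots in all, and we obtain the following.

**Result 3.** *Fix $0<r<1$ and a compact set $\mathcal Y\subset(0,x_+)\setminus\{x_-,r\}$. For large $N$, each $k$ with $y_k\in\mathcal Y$ gives two simple roots of $C$. If $y_k<x_-$, both are real and equal to $-k+o(1)$, and exactly one is a pole of $\phi_1$. If $y_k>x_-$, they are*
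$$s=-Ny_k\pm\frac{i}{2\theta(y_k)}\ln\Bigl(8N\sqrt{r/y_k}\,\sin^3\omega(y_k)\Bigr)+o(1).$$
*The errors are uniform in $k$. As $\mathcal Y$ is enlarged, these formulas account for all but $o(N)$ roots. In particular, $C$ has $2N(1-\sqrt r)^2+o(N)$ real roots, and $\phi_1$ has $N(1-\sqrt r)^2+o(N)$ poles.*

## 6. Marcum Representations

It remains to show that the roots belong to the distribution, and not merely to one way of computing it. As in [18], the complementary Marcum function is defined for complex $\alpha\beta\ne0$ by
$$\bar Q(\alpha\sqrt t,\beta\sqrt t)=e^{-(\alpha^2+\beta^2)t/2}\sum_{m\ge1}(\beta/\alpha)^mI_m(\alpha\beta t),$$
where $I_m$ is the modified Bessel function. By a *Marcum representation* we mean an expression for the BP density as a finite linear combination of terms
$$t^ke^{\gamma t},\qquad t^ke^{\gamma t}I_m(\alpha t),\qquad t^ke^{\gamma t}\bar Q(\alpha\sqrt t,\beta\sqrt t). \tag{14}$$
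The integers $k,m\ge0$ and the complex parameters $\alpha,\beta,\gamma$ may differ from term to term.

The Laplace transform of $I_m(\alpha t)$ is $\alpha^{-m}(s-\sqrt{s^2-\alpha^2})^m/\sqrt{s^2-\alpha^2}$. Summing a geometric series shows that the third term in (14), with $k=0$, has transform
$$\frac1{2(s-\gamma)}\left[1+\frac{\beta^2-w}{\sqrt{w^2-\alpha^2\beta^2}}\right],\qquad w=s-\gamma+\frac{\alpha^2+\beta^2}2 .$$
Multiplication by $t^k$ only differentiates the transform. Thus every term in (14) has a transform $R_1+R_2\sqrt q$, where $R_1,R_2$ are rational and $q$ is a monic quadratic with distinct zeros. Away from the zeros of $q$, the function $R_2$ can have a pole only for a Marcum term, and then only at $s=\gamma$.

The square roots of distinct monic square-free polynomials are linearly independent over $\mathbb C(s)$. Comparison with (4) therefore shows that $(N-1)!\rho^{N-2}/(2C)$ is a linear combination of the functions $R_2$ for which $q=\Delta$. Every root of $C$ that is not a zero of $\Delta$ must then be the exponent $\gamma$ of a Marcum term.

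Over $\mathbb C(\rho)$, the polynomial $C$ is irreducible of odd degree, whereas $\Delta$ is an irreducible quadratic. So neither the discriminant of $C$ nor its resultant with $\Delta$ vanishes identically in $\rho$. Together with Section 4, this proves the following.

**Result 4.** *Let $N\ge2$. For all but finitely many $r\in(0,1)$, every Marcum representation of the BP density contains at least $2N-3$ Marcum terms, and their exponents include all the roots of $C$. If $N\ge4$, then for all rational $r\in(0,1)$ outside a set of density zero, none of these roots is expressible by radicals over $\mathbb Q$.*

The number of Marcum functions in the formula of [18] is therefore the least possible, apart from finitely many intensities.

## 7. Conclusions

For all but finitely many intensities, the roots of the cut polynomial cannot be removed from a Marcum representation of the BP density. From four servers onwards, they cannot be expressed by radicals or quadratures in the traffic intensity. For fixed intensity and many servers, almost all of them are nevertheless given asymptotically by elementary trigonometry.

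Two finer questions are not settled here. Result 3 does not describe the $o(N)$ roots that it leaves unaccounted for, including those near $-s/N=0$, $r$ and $x_\pm$. Result 1 exhibits $N-2$ intensities at which roots collide, and we have not proved that there are no others.

## Appendix. The Polynomial $X_p$ Modulo $p$

Let $p$ be an odd prime. At $\rho=0$, the recurrence (1) gives $X_p=\prod_{n=1}^{p-1}(s+n)$. This proves (b).

At $s=1$, the recurrence reads $X_{n+1}-(n+1)X_n=\rho(X_n-nX_{n-1})$. Hence $X_n-nX_{n-1}=\rho^{n-1}$, and $X_p(1)\equiv\rho^{p-1}$ modulo $p$.

Suppose that $X_p=f_1f_2$ in $\bar{\mathbb F}_p[\rho][s]$, with monic factors of positive degrees $d_1$ and $d_2$. The total degree of $X_p$ in $(s,\rho)$ is $p-1=d_1+d_2$, so $f_i$ has total degree $d_i$. The identity $f_1(1)f_2(1)=\rho^{p-1}$ then forces each $f_i(1)$ to be a constant multiple of $\rho^{d_i}$. Both factors vanish at $s=1$, $\rho=0$, contrary to (b). By Gauss's lemma, this proves (a).

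The polynomials $\hat X_n=\rho^{-(n-1)/2}X_n(\eta\sqrt\rho-\rho)$ satisfy
$$\hat X_{n+1}=(\eta+n\rho^{-1/2})\hat X_n-n\hat X_{n-1}.$$
They are therefore monic in $\eta$, with coefficients in $\mathbb Z[\rho^{-1/2}]$. At $\rho=\infty$ they reduce to the polynomials $H_n$ defined by
$$H_{n+1}=\eta H_n-nH_{n-1},\qquad H_0=0,\quad H_1=1 .$$

Differentiation shows that $H_n'+H_{n+1}$ obeys this same recurrence, with the values $1$ and $\eta$ at $n=0$ and $n=1$. It is thus the Hermite polynomial
$$\mathrm{He}_n(\eta)=\sum_k\frac{(-1)^k\,n!}{2^k\,k!\,(n-2k)!}\,\eta^{n-2k}.$$
Taking $n=p$ gives $H_p'+\eta H_p\equiv\eta^p$ modulo $p$, so a multiple root of $H_p$ could only be $\eta=0$. But $H_p(0)=\pm2\cdot4\cdots(p-1)$ is not divisible by $p$. This proves (c).
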